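\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\IEEEoverridecommandlockouts
\usepackage{amsmath,times,amssymb}
\usepackage{cite}

\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Uc}{\mathcal{U}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\cvd}{\hfill $\Box$}

\title{{\LARGE \bf
Decentralized linear control of input-constrained systems without \\ exponentially unstable modes: semi-global stabilization \\ at a polylogarithmic price}}
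\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
We study linear plants with coupled dynamics and bounded, possibly coupled, inputs, operated by stations that do not communicate. We prove that linear time-invariant local controllers stabilize such a plant semi-globally if and only if it has no exponentially unstable mode and no unstable fixed mode. This settles a conjecture of Stoorvogel, Saberi, Deliu, and Sannuti, in continuous and in discrete time. For such plants in discrete time, the worst-case settling time and quadratic cost over a ball of radius $R$ can be kept within a power of $\log R$ of the centralized optimum. On a chain of $M$ integrators, every decentralized linear time-invariant design loses in settling time a power of $\log R$ whose exponent grows linearly with $M$. For discrete-time plants with exponentially unstable modes that are decentrally stabilizable without constraints, periodic linear controllers recover any bounded part of a fixed multiple of the centralized null controllable region. All constants depend on the plant.
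\end{abstract}

\section{Introduction}

Large plants such as canal and reservoir networks are run by many local controllers whose actuators are limited and whose actions affect one another. Hierarchical and distributed Model Predictive Control (MPC) enforces the limits by having the controllers negotiate at every sampling instant. Doan, Keviczky, and De Schutter \cite{Doan11} showed that, with tightened constraints and primal averaging, finitely many rounds of negotiation give feasibility and stability. Other stopping rules and iteration bounds followed \cite{GisRan14,NecNed14}. The scheme in \cite{Doan11} assumes that the \emph{unconstrained} plant already has a decentralized stabilizing law. This suggests a basic question. If local controllers can stabilize the plant when there are no constraints, what does coordination contribute when there are?

Each of the two difficulties is understood in isolation. Without constraints, decentralized linear time-invariant (LTI) stabilization is possible exactly when the fixed modes are stable \cite{WanDav73}, and there are quantitative bounds on the value of communication \cite{Shin23}. With bounded inputs and a single controller, low-gain feedback stabilizes a stabilizable and detectable plant from any prescribed bounded set exactly when no mode is exponentially unstable \cite{LinSab93,LinSab95}. Stoorvogel, Saberi, Deliu, and Sannuti \cite{Sto07} conjectured that these two necessary conditions together are sufficient for decentralized LTI control with bounded inputs. They proved this when the eigenvalues on the imaginary axis are simple, and Deliu et al.\ \cite{Del10} obtained the discrete-time counterpart. We know of no proof for arbitrary Jordan structure. The obstacle is that a station may have to act on a measurement that grows polynomially, because of modes that only other stations can move.

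In this paper we prove the conjecture and determine what is lost in performance, up to the exponent of a logarithm.
\begin{itemize}
\item The two conditions are sufficient, in both time domains and with controllers of fixed order (Theorem~\ref{thm_semiglobal}).
\item In discrete time, under the same conditions, the worst-case settling time and cost over a ball of radius $R$ exceed those of the best centralized controller by at most a power of $\log R$. This uses controllers of order $O(\log^2R)$ (Theorem~\ref{thm_performance}).
\item For a chain of $M$ integrators, the best settling time of decentralized LTI controllers is $R(\log R)^{\Theta(M)}$, while the centralized one is of order $R$ (Theorem~\ref{thm_lower}).
\item In discrete time, with exponentially unstable modes, decentralization shrinks the null controllable region by at most a plant-dependent factor, provided that the unconstrained plant is decentrally stabilizable (Theorem~\ref{thm_periodic}).
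\end{itemize}
These results concern input constraints. State constraints are covered only in the limited form of Proposition~\ref{prop_perturb}. The design is carried out off-line from the full model, and we make no claim of uniformity in the size of the plant.

Closing one loop at a time is a classical device \cite{CorMor76}, and \cite{Del10} also argues iteratively. Our construction differs in that the intermediate controllers need not be small, proper, or stabilizing. We only ask that they keep a given critical mode out of the input. An elimination argument produces a chain of such controllers, and nested narrow-band filters merge the chain into a single low-gain controller.

Section~\ref{sec_problem} formulates the problem, and Section~\ref{sec_design} builds the controller. Section~\ref{sec_properties} derives its stability and performance, together with the lower bound. Section~\ref{sec_relax} weakens the assumptions and returns to MPC. Section~\ref{sec_conclusion} lists open points, and three proofs are deferred to the Appendix.

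\section{Problem description}\label{sec_problem}

\subsection{Plant, constraints, and controllers}

The plant has $M$ stations and state $x_k\in\rr^n$:
\begin{align}\label{eq_plant}
x_{k+1}=Ax_k+\sum_{i=1}^M B_iu^i_k,\qquad y^i_k=C_ix_k .
\end{align}
We write $B$, $C$, and $u_k$ for the aggregated quantities. The model of \cite{Doan11} is the case in which $y^i$ is the state of subsystem $i$. The input must satisfy
\begin{align}\label{eq_constraint}
u_k\in\Uc,\qquad k\geq0,
\end{align}
where $\Uc$ is bounded and has the origin in its interior. Thus $\Uc$ may combine local bounds with constraints that couple the stations. A controller is \emph{decentralized} if $u^i_k$ is a function of $k$ and $y^i_0,\dots,y^i_k$ only. Linear controllers are finite-dimensional and start at rest, unless stated otherwise.

We also treat the continuous-time plant, with $\dot x$ in place of $x_{k+1}$. The following notation covers both cases:
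\begin{center}
\begin{tabular}{c|c|c}
 & discrete time & continuous time\\ \hline
$\Dc_\sigma$ & $\{|z|\geq1-\sigma\}$ & $\{\re z\geq-\sigma\}$\\
$s_\lambda(z)$ & $z/\lambda-1$ & $z-\lambda$\\
$z_*$ & $0$ & $-1$
\end{tabular}
\end{center}
A mode is \emph{unstable} if it lies in $\Dc_0$, and \emph{exponentially unstable} if it lies in the interior of $\Dc_0$. The eigenvalues of $A$ on the boundary of $\Dc_0$ are called \emph{critical} and form the set $\Lambda$. The size of the largest critical Jordan block is $d$.

A \emph{fixed mode} is a number that is an eigenvalue of $A+BKC$ for every real block-diagonal $K$. By \cite{WanDav73}, the unconstrained plant is stabilizable by a decentralized LTI controller if and only if the next assumption holds.

\begin{assumption}\label{asm_fixed}
No fixed mode is unstable.
\end{assumption}

\begin{assumption}\label{asm_marginal}
No eigenvalue of $A$ is exponentially unstable.
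\end{assumption}

\begin{remark}
The block-diagonal stabilizing gain postulated in \cite{Doan11} implies Assumption~\ref{asm_fixed}. Measurements received from neighbors can be included in $C_i$.
\end{remark}

\begin{definition}\label{def_semiglobal}
The plant is \emph{decentrally semi-globally stabilizable} if there are orders for the local controllers with the following property. For every bounded set of initial states of the plant and the controllers, some decentralized LTI controller of these orders makes the closed loop exponentially stable and keeps the input in $\Uc$ from that set.
\end{definition}

The input never saturates under such a controller, so it also solves the problem with saturating actuators posed in \cite{Sto07,Del10}.

In discrete time, consider a controller that satisfies \eqref{eq_constraint} whenever $\|x_0\|\leq R$. Its \emph{settling time} $\tau(R)$ is the least $\tau$ such that $\|x_k\|\leq1$ for all $k\geq\tau$ and all such $x_0$. Its \emph{cost} is
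\begin{align}
V(R)=\sup_{\|x_0\|\leq R}\ \sum_{k\geq0}\big(\|x_k\|^2+\|u_k\|^2\big).
\end{align}
Other positive definite weights change $V$ by a bounded factor. Norms are Euclidean, and $\kappa$ denotes a positive constant that depends only on the plant and $\Uc$. Its value may change from line to line.

\subsection{Reduction to scalar links}

A \emph{link} is a pair consisting of an input component and an output component of the same station. Give each link its own copy of the corresponding column of $B$ and row of $C$. This does not change the family of matrices $A+BKC$, and each physical input is a sum of link inputs. For the design we may therefore assume that there are $m$ scalar channels and that the controller is diagonal.

Let $F=C(zI-A)^{-1}$, $G=FB$, and $\chi=\det(zI-A)$. We describe channel $j$ by a pair $c_j=(a_j,b_j)$ of rational functions, which stands for the law $a_ju_j=b_jy_j$. The channel is \emph{open} if $c_j=(1,0)$, and \emph{clamped} if $a_j=0$ and $b_j\neq0$. For a tuple $c=(c_1,\dots,c_m)$ put $D_a=\diag(a_j)$, $D_b=\diag(b_j)$, and
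\begin{align}
\Delta(c)&=\det(D_a-D_bG),\\
T(c)&=(D_a-D_bG)^{-1}D_bF,\\
\phi(c)&=\chi\,\Delta(c)=\det\begin{bmatrix}zI-A&-B\\-D_bC&D_a\end{bmatrix}.
\end{align}
The transform of the input is $zT(c)x_0$ in discrete time and $T(c)x_0$ in continuous time. Multiplying a pair by a nonzero rational function does not change $T(c)$. The functions $\Delta$, $\phi$, and $\Psi=\Delta T$ are \emph{linear in each pair $c_j$ separately}. For $\Psi$ this follows from Cramer's rule.

\section{The proposed design}\label{sec_design}

Let Assumptions~\ref{asm_fixed} and \ref{asm_marginal} hold, and let $\Lambda\neq\emptyset$. (If $\Lambda$ is empty, the zero controller suffices.) We need a stabilizing tuple $c$ for which $T(c)$ has a small integral along the boundary of $\Dc_0$.

\subsection{Chains of loop closures}\label{sec_chain}

Fix $\lambda\in\Lambda$, and call a rational matrix \emph{regular} if it has no pole at $\lambda$. A \emph{chain} is a sequence of tuples that starts with all channels open and changes at most one pair per step. The next lemma is the algebraic core of the paper.

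\begin{lemma}\label{lem_chain}
Let $G$ be any nonsingular rational $r\times r$ matrix. There is a chain of at most $r(r+1)/2$ steps that ends with all channels clamped, and along which $D_a-D_bG$ is nonsingular and
\begin{align}
S(c)=(D_a-D_bG)^{-1}D_a
\end{align}
is regular. If $G$ and $\lambda$ are real, the chain can be taken real.
\end{lemma}

\textbf{Proof:} We use induction on $r$. A factor in row $j$ of $G$ can be absorbed in $b_j$. After scaling the rows by powers of $z-\lambda$, we may therefore assume that $G$ is regular and that $G(\lambda)$ has no zero row.

Draw an arc $i\to j$ whenever $G_{ij}(\lambda)\neq0$. Every vertex has an outgoing arc, so there is a cycle, possibly a loop. Relabel the channels so that a shortest cycle is $1\to2\to\dots\to\ell\to1$. By minimality, there are no other arcs among these $\ell$ vertices.

Set $c_j=(1,1)$ for $j=2,\dots,\ell$, one channel at a time. After each step $\Delta(c)(\lambda)=1$, because the submatrix of $G(\lambda)$ on these channels is strictly triangular. Next set $c_1=(0,1)$. Then $\Delta(c)(\lambda)$ is, up to sign, the product of the entries of $G(\lambda)$ along the cycle, which is not zero. In each of these $\ell\leq r$ steps, $D_a-D_bG$ thus has a regular inverse, and $S(c)$ is regular. For $r=1$ this completes the proof.

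At this point $c_j=(1,g_j)$ with $g_j\in\{0,1\}$ for $j\geq2$. Let $X$ consist of columns $2,\dots,r$ of the current matrix $(D_a-D_bG)^{-1}$. Then $X$ is regular. Writing $y=Gu$, the relation $u=Xv$ is equivalent to
\begin{align}
y_1=0,\qquad u_j-g_jy_j=v_j\quad(j\geq2).
\end{align}
Let $G'$ consist of rows $2,\dots,r$ of $GX$. If $G'v=0$, then $y=0$, hence $u=0$ and $v=0$. So $G'$ is nonsingular, and by induction it has a chain of the required kind.

Map each tuple $c'$ of that chain to the tuple $c$ given by
\begin{align}
c_1=(0,1),\qquad c_j=(a_j',\,b_j'+g_ja_j')\quad(j\geq2).
\end{align}
The equation $(D_a-D_bG)u=D_aw$ then says that $u=Xv$ and $(D_{a'}-D_{b'}G')v=D_{a'}w'$, where $w'=(w_2,\dots,w_r)$. It has the unique solution $u=XS'w'$, where $S'$ is the regular matrix associated with $c'$ and $G'$. Hence $D_a-D_bG$ is nonsingular and $S(c)$ is regular. The image chain starts at the tuple already reached, changes one pair per step, and ends with all channels clamped. \cvd

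For $J\subseteq\{1,\dots,m\}$, let $c^J$ be the tuple with pairs $(0,1)$ on $J$ and $(1,0)$ elsewhere.

\begin{lemma}\label{lem_plantchain}
For each $\lambda\in\Lambda$ there are a set $J_\lambda$ with $\phi(c^{J_\lambda})(\lambda)\neq0$ and a chain $c^{\lambda,0},\dots,c^{\lambda,L}$, with $L\leq n(n+1)/2$, such that:
\begin{enumerate}
\item $\Delta(c^{\lambda,l})=1$, and $T(c^{\lambda,l})$ has no pole at $\lambda$, for all $l$;
\item $c_j^{\lambda,L}=\gamma_{\lambda j}\,c_j^{J_\lambda}$ for some nonzero rational $\gamma_{\lambda j}$.
\end{enumerate}
The length $L$ can be taken common to all $\lambda$, and the chain for $\bar\lambda$ conjugate to the chain for $\lambda$.
\end{lemma}

\textbf{Proof:} Since $\lambda$ is not a fixed mode, $\phi(c)(\lambda)\neq0$ for some constant pairs $c_j=(1,k_j)$. By linearity in each pair, $\phi(c^J)(\lambda)\neq0$ for some $J$. Equivalently,
\begin{align}
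\begin{bmatrix}zI-A&-B_J\\-C_J&0\end{bmatrix}
\end{align}
has a regular inverse. In particular, $1\leq|J|\leq n$ and $G_{JJ}$ is nonsingular. Moreover $G_{JJ}^{-1}F_J$ is regular, since up to sign it is the lower left block of that inverse.

Apply Lemma~\ref{lem_chain} to $G_{JJ}$, and leave the other channels open. The rows of $T(c)$ outside $J$ vanish. The rows in $J$ equal $(S(c)-I)G_{JJ}^{-1}F_J$, which is regular. Now go through the chain in order and, at each step, rescale the pair that has just changed so that $\Delta=1$. Repeating the last tuple equalizes the lengths. For nonreal $\lambda$, conjugation of the coefficients gives the chain for $\bar\lambda$. \cvd

\subsection{Narrow-band filters}

For $\lambda\in\Lambda$, a bandwidth $h\in(0,1/2]$, and an integer $q\geq2$, define
\begin{align}\label{eq_filter}
f_{\lambda,h}=1-\Big(1-\frac1w\Big)^q,\quad
w=1-q+q\Big(1+\frac{s_\lambda}{h}\Big)^q .
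\end{align}
This strictly proper filter has degree $q^2$. It is very flat both near $\lambda$ and far from $\lambda$, yet its peak does not grow with $q$.

\begin{lemma}\label{lem_filter}
Let $0\leq\sigma\leq h/(8q^2)$ and $r=|z-\lambda|$. For $z\in\Dc_\sigma$,
\begin{align}
|f_{\lambda,h}(z)|&\leq6\min\{1,\,4h/r\}^q,\label{eq_stop}\\
|1-f_{\lambda,h}(z)|&\leq6\min\{1,\,8q^2r/h\}^q.\label{eq_pass}
\end{align}
\end{lemma}

The proof is in Appendix~\ref{app_filter}.

\subsection{Merging the chains}\label{sec_merge}

Let $c^0$ be the open tuple, and put $\delta_{\lambda l}=c^{\lambda,l}-c^{\lambda,l-1}$. For scalar variables $t=(t_{\lambda l})$ define
\begin{align}\label{eq_ct}
c(t)=c^0+\sum_{\lambda\in\Lambda}\sum_{l=1}^Lt_{\lambda l}\,\delta_{\lambda l}.
\end{align}
We call the following polynomials \emph{overlaps}:
\begin{align}\label{eq_overlap}
t_{\lambda k}(1-t_{\lambda l})\quad(k>l),\qquad t_{\lambda k}t_{\mu l}\quad(\mu\neq\lambda).
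\end{align}

\begin{lemma}\label{lem_merge}
With $T^{\lambda,l}=T(c^{\lambda,l})$, we have
\begin{align}
\Delta(c(t))&=1+E_\Delta,\label{eq_Delta}\\
\Psi(c(t))&=\sum_{\lambda,l}t_{\lambda l}\big(T^{\lambda,l}-T^{\lambda,l-1}\big)+E_\Psi.\label{eq_Psi}
\end{align}
Here $E_\Delta$ and each entry of $E_\Psi$ are finite sums of products of a rational function of $z$, a monomial in $t$, and an overlap.
\end{lemma}

\textbf{Proof:} Let $\Phi$ be $\Delta$ or an entry of $\Psi$. Work modulo the ideal generated by the overlaps. There $t_{\lambda k}t_{\lambda l}\equiv t_{\lambda k}$ for $k>l$, and $t_{\lambda k}t_{\mu l}\equiv0$ for $\mu\neq\lambda$. Every monomial thus reduces to zero or to a power of a single variable. Hence
\begin{align}
\Phi(c(t))\equiv\Phi(c^0)+\sum_{\lambda,l}p_{\lambda l}(t_{\lambda l})
\end{align}
for polynomials $p_{\lambda l}$ without constant term.

Consider the line on which $t_{\lambda1}=\dots=t_{\lambda,l-1}=1$, the variable $t_{\lambda l}$ is free, and all other variables are zero. Every overlap vanishes on this line. Also, only one pair of $c(t)$ varies along it, so $\Phi(c(t))$ is affine in $t_{\lambda l}$. It follows that
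\begin{align}
p_{\lambda l}(t_{\lambda l})=t_{\lambda l}\big[\Phi(c^{\lambda,l})-\Phi(c^{\lambda,l-1})\big].
\end{align}
Since $\Delta=1$ along every chain and $\Psi(c^0)=0$, the result follows. \cvd

Fix one such representation of $E_\Delta$ and $E_\Psi$. Let $\Hc$ be the finite set consisting of its rational coefficients, the entries of all $\delta_{\lambda l}$ and $T^{\lambda,l}$, and the functions $1/\gamma_{\lambda j}$. Let $\nu\geq1$ bound the order of every pole of these functions, including poles at infinity. Let $Z\subset\Dc_{1/2}$ be a finite set, symmetric under conjugation, that contains $\Lambda$ and all their poles in $\Dc_{1/2}$.

For $\lambda\in\Lambda$, let $W_\lambda$ be the Hermite interpolation polynomial in the variable $1/(z-z_*)$ such that
\begin{itemize}
\item $1-W_\lambda$ vanishes at $\lambda$ to order at least $2\nu+2$;
\item $W_\lambda$ vanishes on $(Z\setminus\{\lambda\})\cup\{\infty\}$ to order at least $2\nu+2$.
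\end{itemize}
Each $W_\lambda$ is bounded on $\Dc_{1/2}$. On that set, with $r=|z-\lambda|$,
\begin{align}
|W_\lambda H|&\leq\kappa\,r^{-\nu}(1+|z|)^{-2}&&(H\in\Hc),\label{eq_WH}\\
|1-W_\lambda|+|W_\mu|&\leq\kappa\,r^{\nu+1}&&(\mu\neq\lambda).\label{eq_W1}
\end{align}
Indeed, $(z-\lambda)^\nu W_\lambda H$ has no pole in $\Dc_{1/2}$ and is $O(|z|^{-2})$ at infinity. Similarly, $W_\lambda H$ is bounded on $\Dc_{1/2}$ whenever $H\in\Hc$ has no pole at $\lambda$.

\subsection{The main algorithm}

\hrule
\medskip
\begin{algorithm}\label{alg_design}
\textbf{Decentralized low-gain design with nested filters}
\begin{enumerate}
\item Compute the chains of Lemma~\ref{lem_plantchain}, the integer $\nu$, and the weights $W_\lambda$. These depend on the plant only.
\item Given a small $\eps>0$, choose $\theta\in(0,1)$ and an integer $q\geq2\nu+1$ such that, with $\beta=\theta/(32q^2)$ and $\sigma=\eps\beta^L$,
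\begin{align}\label{eq_tuning}
\theta^{\,q-\nu}\leq\eps\sigma^\nu .
\end{align}
\item Put $h_l=\eps\beta^{l-1}$ and $f_{\lambda l}=f_{\lambda,h_l}$. Substitute $t_{\lambda l}=W_\lambda f_{\lambda l}$ in \eqref{eq_ct}, and call the resulting tuple $c$.
\item In channel $j$, use a minimal realization of $b_j/a_j$.
\end{enumerate}
\end{algorithm}
\hrule
\medskip

By conjugate symmetry, $c$ has real coefficients. By \eqref{eq_WH}, $c$ tends to $c^0$ at infinity, so each $b_j/a_j$ is well defined and strictly proper. The controller has order $O(q^2)$.

There are two useful ways to satisfy \eqref{eq_tuning} for all small $\eps$.

\subsubsection{Fixed order}
Given $\eta\in(0,1]$, take $\theta=\eps^{\eta/(2L)}$ and any fixed $q\geq2\nu+1$ with $(q-\nu)\eta\geq2L(1+2\nu)$. Then
\begin{align}\label{eq_sigma_a}
\sigma=\eps^{1+\eta/2}(32q^2)^{-L}\geq\eps^{1+\eta}.
\end{align}

\subsubsection{Growing order}
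Take $\theta=1/2$ and $q=\nu+\lceil(2\nu+1)\log_2(1/\eps)\rceil$. Then
\begin{align}\label{eq_sigma_b}
\sigma=\eps(64q^2)^{-L}\geq\frac{\eps}{\kappa\log^{2L}(1/\eps)}.
\end{align}
In both cases $\sigma\geq\eps^2$ and $\theta^{q-\nu}\leq\eps^{2\nu+1}$, which gives \eqref{eq_tuning}.

\section{Properties of the design}\label{sec_properties}

The constants $\kappa$ below do not depend on $\eps$, $\theta$, or $q$.

\subsection{Small inputs}

\begin{proposition}\label{prop_small}
For small $\eps$, the tuple $c$ of Algorithm~\ref{alg_design} satisfies $|\Delta(c)-1|\leq1/2$ on $\Dc_\sigma$, and on that set
\begin{align}\label{eq_Tbound}
\|T(c)\|\leq\kappa\sum_{\lambda\in\Lambda}\min\Big\{1,\frac{4\eps}{|z-\lambda|}\Big\}^2+\frac{\kappa\eps}{(1+|z|)^2}.
\end{align}
Consequently $\|u\|\leq\kappa\eps\|x_0\|$ at all times.
\end{proposition}

\textbf{Proof:} Since $\sigma\leq h_l/(8q^2)$ for every $l$, Lemma~\ref{lem_filter} applies to all the filters on $\Dc_\sigma$. In particular, all $t_{\lambda l}$ are bounded by $\kappa$. Fix $\lambda$ and put $r=|z-\lambda|$.

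For $k>l$, the product $\min\{1,4h_k/r\}\min\{1,8q^2r/h_l\}$ is at most $32q^2\beta=\theta$. It is also at most $r/\sigma$. By \eqref{eq_tuning},
\begin{align}\label{eq_leak}
|f_{\lambda k}(1-f_{\lambda l})|\leq36\,\theta^{q-\nu}(r/\sigma)^\nu\leq36\,\eps r^\nu .
\end{align}
The two kinds of overlap are
\begin{align*}
t_{\lambda k}(1-t_{\lambda l})&=W_\lambda\big[f_{\lambda k}(1-f_{\lambda l})+f_{\lambda k}f_{\lambda l}(1-W_\lambda)\big],\\
t_{\lambda k}t_{\mu l}&=W_\lambda\big[f_{\lambda k}f_{\mu l}W_\mu\big].
\end{align*}
By \eqref{eq_stop}, $|f_{\lambda k}|\leq24\eps/r$. Together with \eqref{eq_W1} and \eqref{eq_leak}, this bounds both brackets by $\kappa\eps r^\nu$. Now \eqref{eq_WH} gives
\begin{align}
|E_\Delta|+\|E_\Psi\|\leq\kappa\eps(1+|z|)^{-2}
\end{align}
on $\Dc_\sigma\setminus Z$, and by continuity on all of $\Dc_\sigma$. This proves the claim about $\Delta(c)$.

The matrices $W_\lambda T^{\lambda,l}$ are bounded, because $T^{\lambda,l}$ has no pole at $\lambda$. Hence \eqref{eq_Tbound} follows from \eqref{eq_Psi}, \eqref{eq_stop}, and $T=\Psi/\Delta$.

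The right side of \eqref{eq_Tbound} has integral at most $\kappa\eps$ along the boundary of $\Dc_0$, and $T(c)$ has no pole in $\Dc_0$. The inversion formula for the $z$-transform or the Laplace transform bounds the input. \cvd

\subsection{Closed-loop stability}

\begin{proposition}\label{prop_stable}
For small $\eps$, the closed loop has no eigenvalue in $\Dc_\sigma$.
\end{proposition}

\textbf{Proof:} Write $b_j/a_j=\hat b_j/\hat a_j$ with coprime polynomials and $\hat a_j$ monic. Put $\hat c_j=(\hat a_j,\hat b_j)$. These pairs never vanish, and the closed-loop characteristic polynomial is $\phi(\hat c)$.

Let $\zeta\in\Dc_\sigma\setminus\Lambda$. By Assumption~\ref{asm_marginal}, $\chi(\zeta)\neq0$ once $\eps$ is small. So $\phi(c)(\zeta)=\chi(\zeta)\Delta(c)(\zeta)\neq0$. By \eqref{eq_WH}, $c_j$ has no pole at $\zeta$, so $c_j(\zeta)$ is a scalar multiple of $\hat c_j(\zeta)$. Linearity in each pair gives $\phi(\hat c)(\zeta)\neq0$.

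Now let $\lambda\in\Lambda$. We have
\begin{align}
c-c^{\lambda,L}=\sum_l(t_{\lambda l}-1)\delta_{\lambda l}+\sum_{\mu\neq\lambda}\sum_lt_{\mu l}\delta_{\mu l}.
\end{align}
By \eqref{eq_pass} and the choice of the weights, each scalar factor on the right vanishes at $\lambda$ to order at least $2\nu+1$. The increments and the functions $1/\gamma_{\lambda j}$ have poles of order at most $\nu$. Therefore $c_j/\gamma_{\lambda j}\to c_j^{J_\lambda}$ as $z\to\lambda$. It follows that $\hat c_j(\lambda)$ is a nonzero multiple of $c_j^{J_\lambda}$. Hence $\phi(\hat c)(\lambda)$ is a nonzero multiple of $\phi(c^{J_\lambda})(\lambda)$, which is not zero. \cvd

\subsection{Semi-global stabilization}

\begin{theorem}\label{thm_semiglobal}
In discrete or continuous time, the plant is decentrally semi-globally stabilizable if and only if Assumptions~\ref{asm_fixed} and \ref{asm_marginal} hold.
\end{theorem}

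\textbf{Proof:} Necessity is known \cite{Sto07,Del10}. A fixed mode remains a closed-loop eigenvalue, and a bounded input cannot arrest an exponentially unstable mode that starts large enough.

For sufficiency, use Algorithm~\ref{alg_design} with the fixed-order tuning, and pad the controllers with decoupled stable states so that their orders do not depend on $\eps$. The closed loop is stable by Proposition~\ref{prop_stable}. Let $\Uc$ contain the ball of radius $r_0$ about the origin. By Proposition~\ref{prop_small}, for small $\eps$ the input caused by the given plant states has norm at most $r_0/2$. Finally, multiply the controller state coordinates by a large constant. This leaves the transfer functions unchanged and reduces the input caused by the given controller states below $r_0/2$. \cvd

\subsection{Settling time and cost}

\begin{theorem}\label{thm_performance}
Consider a discrete-time plant that satisfies Assumptions~\ref{asm_fixed} and \ref{asm_marginal} and has $\Lambda\neq\emptyset$. Let $R$ be large.
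\begin{enumerate}
\item Every controller that satisfies \eqref{eq_constraint} for $\|x_0\|\leq R$, even a centralized and nonlinear one, has
\begin{align}
\tau(R)\geq R/\kappa,\qquad V(R)\geq R^{2d+1}/\kappa .
\end{align}
\item Some stabilizing decentralized LTI controller of order $O(\log^2R)$ satisfies \eqref{eq_constraint} for $\|x_0\|\leq R$ and has
\begin{align}
\tau(R)&\leq\kappa R(\log R)^{2L+1},\\
V(R)&\leq\kappa R^{2d+1}(\log R)^{2L(2d-1)},
\end{align}
where $L\leq n(n+1)/2$ is the chain length.
\item For any fixed $\eta>0$, the same holds with an order independent of $R$ if the powers of $\log R$ are replaced by $R^\eta$.
\end{enumerate}
\end{theorem}

\textbf{Proof:} For the first part, take a critical left Jordan chain $w_1,\dots,w_d$, with eigenvector $w_1$. Choose $x_0$ of norm $R$ with $|w_1x_0|\geq R/\kappa$. For all $k$ above a constant, $|w_dA^kx_0|\geq Rk^{d-1}/\kappa$. The inputs change $w_dx_k$ by at most $\kappa k^d$. Hence $\|x_k\|\geq Rk^{d-1}/\kappa$ for $\kappa\leq k\leq R/\kappa$, which gives both lower bounds.

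For the upper bounds, take $\eps=1/(\kappa R)$, so that \eqref{eq_constraint} holds by Proposition~\ref{prop_small}. In terms of the link inputs, the transform of the state is
\begin{align}
z(zI-A)^{-1}(I+BT(c))x_0 .
\end{align}
It has no pole in $\Dc_\sigma$, by Proposition~\ref{prop_stable}. On the circle $|z|=1-\sigma$, its norm is at most $\kappa\operatorname{dist}(z,\Lambda)^{-d}\|x_0\|$, by \eqref{eq_Tbound}. Cauchy's estimate and Parseval's identity on this circle give
\begin{align}
\|x_k\|&\leq\kappa\sigma^{-d}(1-\sigma)^k\|x_0\|,\\
\sum_k\|x_k\|^2&\leq\kappa\sigma^{1-2d}\|x_0\|^2 .
\end{align}
Also $\sum_k\|u_k\|^2\leq\kappa\|x_0\|^2$, since $T(c)$ is bounded. Thus
\begin{align}
\tau(R)\leq\kappa\sigma^{-1}\log(R/\sigma),\qquad V(R)\leq\kappa\sigma^{1-2d}R^2 .
\end{align}
Inserting \eqref{eq_sigma_b} gives the second part. Inserting \eqref{eq_sigma_a}, with $\min\{1,\eta\}/(2d)$ in place of $\eta$, gives the third. \cvd

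\subsection{The logarithmic loss is unavoidable}

Consider $M\geq2$ integrators in series, each with its own sensor and actuator:
\begin{align}\label{eq_integrators}
x^i_{k+1}=x^i_k+x^{i+1}_k+u^i_k,\quad y^i_k=x^i_k,\quad|u^i_k|\leq1,
\end{align}
where $x^{M+1}=0$. Without constraints, the decentralized law $u^i=-x^i$ is deadbeat.

\begin{theorem}\label{thm_lower}
For the plant \eqref{eq_integrators} and large $R$, every decentralized LTI controller, of any order, that satisfies the constraints for $\|x_0\|\leq R$ has
\begin{align}\label{eq_lower}
\tau(R)\geq\frac R\kappa\Big(\frac{\log R}{\log\log R}\Big)^{(M-1)/2}.
\end{align}
Algorithm~\ref{alg_design} achieves $\tau(R)\leq\kappa R(\log R)^{2M+1}$, and a centralized LTI controller achieves $\tau(R)\leq\kappa R$.
\end{theorem}

The proof, in Appendix~\ref{app_lower}, shows that each station must be slower than the one that drives it by almost a factor $\log R$. For this plant, a hierarchy of bandwidths is therefore forced on every LTI design.

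\section{Relaxation of the assumptions}\label{sec_relax}

This section is in discrete time, and Assumption~\ref{asm_marginal} is dropped.

\subsection{Prestabilization and state constraints}

\begin{proposition}\label{prop_perturb}
Let Assumption~\ref{asm_fixed} hold. Let $K_0$ be a decentralized LTI controller whose closed loop has spectral radius at most one. Suppose that an output $e=H_1x+H_2u$ tends to zero from every initial state of this closed loop, and let $e^0_k$ be its response to $x_0$. Then for every $\eps>0$ there is a stabilizing decentralized LTI controller under which
\begin{align}
\|e_k-e^0_k\|\leq\eps\|x_0\|\quad\text{for all }k\text{ and }x_0 .
\end{align}
\end{proposition}

\textbf{Proof:} Let $\xi^i$ be the state of $K_0$ at station $i$. Regard the closed loop as a new plant. Its station $i$ measures $(y^i,\xi^i)$ and has an input $v^i$, whose components are added to $u^i$ and to the update of $\xi^i$. For any block-diagonal $K$, a static decentralized feedback turns the state matrix of this plant into $\diag(A+BKC,0)$. So the new plant satisfies Assumptions~\ref{asm_fixed} and \ref{asm_marginal}.

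By Propositions~\ref{prop_small} and \ref{prop_stable}, it can be stabilized with $\sup_k\|v_k\|$ at most an arbitrarily small multiple of $\|x_0\|$. The free responses of $e$ tend to zero, and hence do so exponentially. The impulse response from $v$ to $e$ is therefore summable, and the claim follows. \cvd

Thus any constraint on $e$ that $K_0$ satisfies with a uniform margin, from a bounded set of initial states, can be retained while the critical modes are stabilized.

\subsection{Exponentially unstable plants}

Let $\Cc$ be the \emph{null controllable region}, that is, the set of initial states from which some input sequence in $\Uc$ gives $x_k\to0$. It contains the domain of attraction of every admissible controller, including any MPC scheme. In general $\Cc$ is unbounded, so the next result does not follow from local stability.

\begin{theorem}\label{thm_periodic}
Let $A$ be arbitrary. Suppose that, without constraints, some decentralized controller, possibly nonlinear and time-varying, drives a neighborhood of the origin to zero. Then there is $\delta>0$ with the following property. For every bounded set $\mathcal X_0\subseteq\delta\Cc$, some decentralized linear controller of period $3n$ is exponentially stabilizing and satisfies \eqref{eq_constraint} from $\mathcal X_0$.
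\end{theorem}

The hypothesis is also necessary for a decentralized controller to stabilize the constrained plant. The proof is in Appendix~\ref{app_periodic}.

\begin{remark}
No $\delta$ works for all plants. Take $x^1_{k+1}=\mu x^1_k+x^2_k+u^1_k$ and $x^2_{k+1}=0$, with $y^i=x^i$, $|u^1|\leq1$, and $\mu>2$. Both states $(0,\pm1)$ lie in $\Cc$. Station 1 applies the same first input at $(0,\delta)$ and at $(0,-\delta)$, so $|x^1_1|\geq\delta$ in one of the two cases. Recovery then requires $\delta<1/(\mu-1)$.
\end{remark}

\subsection{Use in hierarchical MPC}

Suppose that the assumptions of Theorem~\ref{thm_semiglobal} hold, that $\Uc$ is a polytope, and that there are no state constraints. Apply the theorem to $\frac12\Uc$. For any horizon and any $x_0$ in the prescribed bounded set, the predicted closed-loop inputs satisfy the input constraints with a fixed margin. They form a Slater vector, which the scheme in \cite{Doan11} needs at its first step.

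Next consider the joint plant and controller states whose future inputs stay in $\Uc$ and whose future states stay in a sufficiently large box. They form an invariant polytope \cite{GilTan91} that contains the prescribed set, with the controllers at rest. This polytope can serve as a terminal set in the extended state space.

\section{Conclusions}\label{sec_conclusion}

For input-constrained plants with no exponentially unstable mode and no unstable fixed mode, on-line coordination is not needed for feasibility or stability from a prescribed bounded set. In discrete time it improves the worst-case settling time and cost by at most a power of $\log R$, and for LTI controllers such a loss in settling time does occur. Three questions remain open: the exact exponent in Theorem~\ref{thm_lower}, the best factor $\delta$ in Theorem~\ref{thm_periodic}, and the treatment of state constraints that involve the critical modes.

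\section{Appendix}

\subsection{Proof of the filter bounds (Lemma~\ref{lem_filter})}\label{app_filter}

Write $s=s_\lambda(z)$, $f=f_{\lambda,h}$, and $p=1-1/w$, so that $f=1-p^q$. In both time domains, $|s|=r$ and $|h+s|\geq h-\sigma$ on $\Dc_\sigma$. By Bernoulli's inequality,
\begin{align}
|w+q-1|=q|1+s/h|^q\geq q-\tfrac18 .
\end{align}
So $w$ avoids the open disc with diameter $(\frac98-2q,\frac78)$, which contains zero. By inversion, $p$ lies in the closed disc with diameter $[-\frac17,\,1+1/(2q-\frac98)]$. Hence $|p|\leq1+1/q$. It follows that $|1-f|\leq\mathrm e$ and $|f|\leq1+\mathrm e<6$, and also that
\begin{align}
|f|\leq|1-p|\sum_{j<q}|p|^j\leq\frac{\mathrm e\,q}{|w|}.
\end{align}

If $r\geq4h$, then $|1+s/h|\geq r/(2h)\geq2$, and so $|w|\geq\frac q2(r/2h)^q$. Thus $|f|\leq2\mathrm e\,(2h/r)^q$, which proves \eqref{eq_stop}.

If $r\leq h/(8q^2)$, then
\begin{align}
|w-1|\leq q(\mathrm e^{qr/h}-1)\leq2q^2r/h\leq\tfrac14 .
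\end{align}
Thus $|p|=|w-1|/|w|\leq8q^2r/h$, which proves \eqref{eq_pass}. \cvd

\subsection{Proof of the bounds for integrators (Theorem~\ref{thm_lower})}\label{app_lower}

Put $\eps=1/R$. When $x_0$ is the $i$th unit vector, the stations with larger index remain at rest. Let $v_{i,k}$ and $h_{i,k}$ be the resulting values of $u^i_k$ and $x^i_k$. By linearity, $|v_{i,k}|\leq\eps$. For $\re s>0$ define
\begin{align}
\alpha_i(s)=\sum_{k\geq0}v_{i,k}\,\mathrm e^{-s(k+1)} .
\end{align}
Since $h_{i,0}=1$ and $h_{i,k+1}=h_{i,k}+v_{i,k}$,
\begin{align}\label{eq_h}
1+\alpha_i(s)=(1-\mathrm e^{-s})\sum_{k\geq0}h_{i,k}\,\mathrm e^{-sk}.
\end{align}

Now let $x_0$ be the $(i+1)$th unit vector. The value $x^{i+1}_j=h_{i+1,j}$ acts on loop $i$ as an initial condition at time $j+1$. By time invariance,
\begin{align}
u^i_k=\sum_{j<k}v_{i,k-1-j}\,h_{i+1,j}.
\end{align}
This sequence is also bounded by $\eps$, and it vanishes at $k=0$. Taking transforms, and using $|1-\mathrm e^{-s}|\leq|s|$, we obtain
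\begin{align}\label{eq_alpha}
|\alpha_i|\leq\frac{\eps}{\re s},\qquad|\alpha_i(1+\alpha_{i+1})|\leq\frac{\eps|s|}{\re s}.
\end{align}

Set $\ell=\ln R$, $\gamma=4M(\ln\ell)/\ell$, and $s_0=\eps\ell^{-M}$. By \eqref{eq_alpha}, $|\alpha_i|\leq\ell^M$ for $\re s>s_0$. For $\omega>0$, the map
\begin{align}
\zeta=\frac{s-s_0-\omega}{s-s_0+\omega}
\end{align}
sends this half-plane onto the unit disc. Let $\mathbb B(\omega)$ be the set on which $|\zeta|\leq1/2$. It is the disc with diameter $[s_0+\omega/3,\,s_0+3\omega]$, and $|s|\leq2\re s$ on it.

We claim that if $|\alpha_{i+1}|\leq1/2$ on $\mathbb B(\omega)$, then $|\alpha_i|\leq1/2$ on $\mathbb B(\gamma\omega)$. Indeed, \eqref{eq_alpha} gives $|\alpha_i|\leq4\eps$ on $\mathbb B(\omega)$. By Hadamard's three-circles theorem,
\begin{align}
|\alpha_i|\leq(4\eps)^{\log_2(1/|\zeta|)}\,\ell^M\qquad(\tfrac12\leq|\zeta|<1).
\end{align}
For large $R$ we have $\gamma\leq1/20$. On $\mathbb B(\gamma\omega)$ we then have $|\zeta|\geq1/2$ and
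\begin{align}
1-|\zeta|^2=\frac{4\omega\re(s-s_0)}{|s-s_0+\omega|^2}\geq\frac{4\gamma/3}{(1+3\gamma)^2}\geq\gamma .
\end{align}
Hence $\log_2(1/|\zeta|)\geq\gamma/2$, and $|\alpha_i|\leq(4\eps)^{\gamma/2}\ell^M=2^\gamma\ell^{-M}\leq1/2$. This proves the claim.

By \eqref{eq_alpha}, $|\alpha_M|\leq1/2$ on $\mathbb B(6\eps)$. Applying the claim $M-1$ times gives $|\alpha_1(s_1)|\leq1/2$ at the real point
\begin{align}
s_1=s_0+6\eps\gamma^{M-1}\leq7\eps\gamma^{M-1}.
\end{align}
Let $\tau=\tau(R)$, which we may assume finite. Then $|h_{1,k}|\leq\eps$ for $k\geq\tau$, while $|h_{1,k}|\leq1+\eps k$ for all $k$. So \eqref{eq_h} yields
\begin{align}
\tfrac12\leq s_1\tau(1+\eps\tau)+\eps .
\end{align}
Therefore $\eps\tau(1+\eps\tau)\geq\gamma^{1-M}/28$ for large $R$, and \eqref{eq_lower} follows.

For the decentralized upper bound, note that at $\lambda=1$ the pole of highest order in every row of $G$ is in column $M$. The cycle in Lemma~\ref{lem_chain} is thus the loop at $M$. Clamping that channel leaves a chain of $M-1$ integrators. Hence $L=M$, and Theorem~\ref{thm_performance} applies.

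For the centralized bound, use only $u^M$. In the variables $\tilde x^i=\eps^{M-i}x^i$ and $\tilde u=u^M/\eps$, the plant is the Euler discretization, with step $\eps$, of a continuous-time integrator chain. Its normalized Gramian over $\lceil1/\eps\rceil$ steps has a nonsingular limit as $\eps\to0$. The minimum-energy input that reaches the origin in this time is therefore linear in $x_0$ and satisfies $|u^M_k|\leq\kappa\eps\|x_0\|$. Now take $\eps=1/(\kappa R)$. An LTI controller generates this input by applying a finite impulse response filter to $x_k-Ax_{k-1}-Bu_{k-1}$, which equals $x_0$ at $k=0$ and is zero afterwards. \cvd

\subsection{Proof of the result for unstable plants (Theorem~\ref{thm_periodic})}\label{app_periodic}

Removing fixed modes by lifting is due to \cite{KhaOzg94}, and the obstruction in Step 1 is that of the quotient fixed modes in \cite{GonAld97}. We include the arguments because we need a filtered version. We also use the rank test of \cite{AndCle81}: $\lambda$ is not a fixed mode of \eqref{eq_plant} if and only if, for every set $J$ of stations,
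\begin{align}\label{eq_AC}
\rank\begin{bmatrix}\lambda I-A&B_{J^c}\\C_J&0\end{bmatrix}\geq n .
\end{align}

\emph{Step 1: a necessary condition.} Let $\Nc_J$ be the unobservable subspace of $(C_J,A)$, and let $\Rc_J$ be the reachable subspace of $(A,B_{J^c})$. We show that if $\Rc_J\subseteq\Nc_J$, then the map induced by $A$ on $\Nc_J/\Rc_J$ is Schur.

Run the given controller from $0$ and from a small $v\in\Nc_J$. By induction on $k$, the stations in $J$ see the same outputs and apply the same inputs in both runs, and the difference of the states lies in $A^kv+\Rc_J\subseteq\Nc_J$. This difference tends to zero, which proves the assertion.

\emph{Step 2: two lifted plants.} Group time into blocks of length $N=3n$. Let $U$ collect the inputs of the current block, and let $Y$ collect the outputs of the previous block, with $Y=0$ initially. This gives an LTI plant $\Sigma$,
\begin{align}
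x^+=A^Nx+\mathbf BU,\qquad Y^+=\mathbf Cx+\mathbf EU,
\end{align}
in which station $i$ measures $Y^i$ and chooses $U^i$. Here $\mathbf B$ and $\mathbf C$ are the $N$-step reachability and observability matrices, and $\mathbf E$ is the Toeplitz matrix of Markov parameters. A decentralized LTI controller for $\Sigma$ is a causal, decentralized, $N$-periodic linear controller for \eqref{eq_plant}.

Split $\rr^n=X_u\oplus X_c$ into the spectral subspaces of $A$ for $|\lambda|>1$ and $|\lambda|\leq1$. Let $\Pi$ be the projector onto $X_u$ along $X_c$. Let $Q_i$ be the orthogonal projector with kernel $\mathbf C_iX_c$, and put $Q=\diag(Q_i)$. Since $Q\mathbf C=Q\mathbf C\Pi$, the variables $(\Pi x,QY)$ form a plant $\Sigma_u$ of the same type. Its matrices are $A^N|_{X_u}$, $\Pi\mathbf B$, $Q\mathbf C|_{X_u}$, and $Q\mathbf E$.

\emph{Step 3: neither plant has an unstable fixed mode.} Let $|\lambda|\geq1$. After eliminating the rows and columns that belong to $Y$, the test \eqref{eq_AC} for $\Sigma$ becomes
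\begin{align}\label{eq_AClift}
\rank\begin{bmatrix}\lambda I-A^N&\mathbf B_{J^c}\\-\mathbf C_J&\mathbf E_{J,J^c}\end{bmatrix}\geq n .
\end{align}
The test for $\Sigma_u$ has the same form, with $\dim X_u$ on the right.

Suppose first that $\Rc_J\not\subseteq\Nc_J$. Then $C_iA^kB_j\neq0$ for some $i\in J$, $j\notin J$, and $k<n$. The first nonzero block diagonal of $\mathbf E_{ij}$ shows that $\rank\mathbf E_{ij}\geq N-n=2n$. The kernel of $Q_i$ has dimension at most $n$, so $\rank Q_i\mathbf E_{ij}\geq n$. Both tests are passed.

Suppose next that $\Rc_J\subseteq\Nc_J$. Then $\mathbf E_{J,J^c}=0$, the range of $\mathbf B_{J^c}$ is $\Rc_J$, and the kernel of $\mathbf C_J$ is $\Nc_J$. The rank in \eqref{eq_AClift} is the sum of $\dim\Rc_J$, of $n-\dim\Nc_J$, and of the rank of $\lambda I-A^N$ on $\Nc_J/\Rc_J$. By Step 1 this sum is $n$.

For $\Sigma_u$ in this second case, recall that every $A$-invariant subspace is $\Pi$-invariant. The relevant range is therefore $\Rc_J\cap X_u$. If $x\in X_u$ and $Q_i\mathbf C_ix=0$, then $x-x'\in\ker\mathbf C_i$ for some $x'\in X_c$, and applying $\Pi$ gives $x\in\ker\mathbf C_i$. So the relevant kernel is $\Nc_J\cap X_u$. These two subspaces coincide by Step 1, and the rank is $\dim X_u$.

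\emph{Step 4: the controller.} By \cite{WanDav73}, some decentralized LTI controller $K_0$ stabilizes $\Sigma_u$. Apply it to $\Sigma$, feeding station $i$ with $Q_iY^i$. The additional closed-loop eigenvalues are zero or belong to $A^N|_{X_c}$, so the spectral radius is at most one. The input is generated by the stable loop around $\Sigma_u$. It therefore tends to zero from every closed-loop state, and its response to $x_0$ is bounded by $\kappa\|\Pi x_0\|$.

Apply Proposition~\ref{prop_perturb} to $\Sigma$ with $e=U$. For every $\eps>0$ it yields a stabilizing controller with
\begin{align}\label{eq_final}
\|u_k\|\leq\kappa\|\Pi x_0\|+\eps\|x_0\|,
\end{align}
where $\kappa$ does not depend on $\eps$. For $x_0\in\Cc$ there are inputs in $\Uc$ with
\begin{align}
\Pi x_0=-\sum_{k\geq0}(A|_{X_u})^{-k-1}\Pi Bu_k ,
\end{align}
so $\Pi\Cc$ is bounded. Let $\Uc$ contain the ball of radius $r_0$ about the origin. Choose $\delta$ so that the first term in \eqref{eq_final} is at most $r_0/2$ on $\delta\Cc$. Then, given $\mathcal X_0$, choose $\eps$ so that the second term is at most $r_0/2$ on $\mathcal X_0$. \cvd

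\end{document}
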